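# Boosting Multi-Way Trees with Stochastic Labels: Tight Size Bounds for Extreme Classification and Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$-ary trees over $K$ labels whose nodes weakly optimize the splitting objective of Jernite, Choromanska and Sontag. Their boosting theorem requires deterministic labels, a balance condition, and a fixed lower bound on the objective. We remove all three requirements. If each split captures a fraction $\tau$ of the dependence between input and label that remains at its node, then a tree of size $(e/\kappa)^{O(\tau^{-2}\ln M\ln K)}$ estimates an arbitrary conditional label distribution within $\kappa$ in total variation. It therefore approaches both the Bayes error and the optimal log-likelihood. For large $K$ and small $\tau$, the exponent is optimal up to a universal constant among all ways of combining weak hypotheses, including ensembles. In the original setting, we reduce the exponent by a factor of order $M^2/\ln M$ and prove a lower bound of the same order as the new exponent.

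## 1. Introduction

When there are hundreds of thousands of labels, scoring each one is expensive, and a common remedy is to route the input down a tree. The splits of such a tree are learned separately and are far from perfect. A boosting theorem says how large the tree must be for these weak splits to add up to an accurate predictor.

Jernite et al. (2017) proved such a theorem for trees of arity $M$ and a node objective $J_n$. They assume that the label is a function of the input and that $J_n\ge\gamma$ at every node. They also impose a balance condition, used to give each child at least a fraction $2\gamma/M$ of its parent's data. Their theorem states that

$$
\left(\frac1\kappa\right)^{\frac{16[M(1-2\gamma)+2\gamma](M-1)}{M^2\gamma^2\log_2e}\ln K}\tag{1}
$$

internal nodes suffice for error $\kappa$.

This result has three limitations. It does not cover language modeling, where the context does not determine the next word, and their evidence for that application is empirical. The condition $J_n\ge\gamma$ cannot be met at a nearly pure node, however rich the splits are. Finally, $J_n$ is at most $4/M$, so at a fixed value of $M\gamma$ the exponent in (1) grows quadratically with the arity.

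We prove a boosting theorem for arbitrary joint distributions of inputs and labels (Theorem 1). It asks only that $J_n$ be a fixed fraction of a natural upper bound at the node, and its exponent is logarithmic in both $M$ and $K$. For large $K$ and weak splits, no method of combining the same weak hypotheses has an exponent of smaller order (Theorem 3). Under the original assumption we obtain the exponent $8\ln M\ln K/(M\gamma)^2$, which is below that of (1) for every $M$ (Theorem 2). Its order is also tight (Theorem 4).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the assumption and the tree construction. Section 5 states the upper and lower bounds, Section 6 treats the log-likelihood, and Section 7 concludes. All proofs are in the Supplementary Material.

## 2. Related Work

Kearns and Mansour (1999) introduced the view of top-down tree learning as boosting. For two classes, they obtained size polynomial in $1/\kappa$ using the potential $\sqrt{q(1-q)}$. Mansour and McAllester (1999) allowed multi-way splits, charging each split the logarithm of its number of branches. Takimoto and Maruoka (2003) gave an information-based analysis for several classes.

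The binary form of $J_n$ is due to Choromanska and Langford (2015). Choromanska et al. (2016) analyzed it further, and Majzoubi and Choromanska (2020) developed a multi-label variant. Like Jernite et al. (2017), which is the closest work to ours, these papers assume a fixed gain at each node and drive the label impurity to zero. Daumé III et al. (2017) obtain a bound that decreases linearly in the logarithm of the tree size. They assume that splitting the heaviest leaf always lowers its entropy by a fixed amount, which fails once that leaf is pure.

For noisy binary labels, Kalai and Servedio (2005) and Kalai (2004) use branching programs, which merge nodes. Blanc et al. (2022) show that trees of size $\exp(O(1/(\gamma\kappa)^2))$ tolerate adversarial corruption, a different model from ours. In regression, the sufficient impurity decrease condition (Chi et al., 2022; Mazumder and Wang, 2023) asks a split to remove a fixed fraction of the variance of the regression function. The population error then contracts by orthogonality. Our assumption is an $\ell_1$ analogue, which is the form that $J_n$ measures. There is no orthogonality in $\ell_1$, and a good split need not reduce the error at all.

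Our potential takes the use of a fractional power from Kearns and Mansour. Choosing a power within about $1/\ln K$ of one is a familiar device from $p$-norm algorithms (Gentile, 2003). The additional idea is to apply the power separately to the upward and downward deviations of each conditional probability, around a center that is chosen afresh at each node.

## 3. Background

Let $(x,y)$ be drawn from a distribution on $\mathcal X\times[K]$, where $[K]=\{1,\dots,K\}$ and $K\ge2$. Write $\eta(x)$ for the vector with entries $\eta_i(x)=P(y=i\mid x)$. Labels are *deterministic* if $\eta(x)$ is always a point mass.

Each internal node $n$ of a tree $\mathcal T$ sends $x$ to one of its children $n_1,\dots,n_M$, where $M\ge2$. Routing may be randomized, as with a soft-max, but it does not depend on $y$ given $x$. Nodes of probability zero are discarded. We use the following notation:

- $w_n$ is the probability of reaching $n$, and $\mathbb E_n$ is expectation conditional on reaching it.
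- $q^{(n)}=\mathbb E_n\eta$ is the label distribution at $n$.
- $p_j$ is the probability of moving from $n$ to $n_j$, and $p_{j|i}$ is the same probability given $y=i$.

A leaf $l$ estimates $\eta(x)$ by $q^{(l)}$ and predicts a most likely label under $q^{(l)}$. As in the earlier boosting theorems, a label may occur in several leaves. The total variation errors of a node and of the tree are

$$
\delta_n=\tfrac12\,\mathbb E_n\|\eta-q^{(n)}\|_1\in[0,1],\qquad \delta(\mathcal T)=\sum_{l\text{ leaf}}w_l\,\delta_l .
$$

We write $\epsilon(\mathcal T)$ for the classification error and $\epsilon^*=1-\mathbb E\max_i\eta_i(x)$ for the Bayes error.

## 4. Learning Trees from Weak Splits

### 4.1 Objective function

The objective of Jernite et al. (2017) is

$$
J_n=\frac2M\sum_{i=1}^Kq_i^{(n)}\sum_{j=1}^M|p_j-p_{j|i}| .
$$

Up to the factor $4/M$, this is the total variation distance between the joint law of label and child and the product of their marginals. Replacing the child by the whole input $x$ gives

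$$
\bar J_n=\frac4M\,\delta_n .
$$

**Definition 1 (Advantage).** The split at $n$ has *advantage* $\tau\in(0,1]$ if $J_n\ge\tau\bar J_n$.

**Definition 2 (Relative Weak Hypothesis Assumption).** Fix $\eta$. A class $\mathcal H$ of $M$-way splits satisfies the assumption with parameter $\tau$ if, for every distribution of $x$, some member of $\mathcal H$ has advantage $\tau$.

**Remark 1.** For deterministic binary labels and a binary split $h$, both coded in $\{0,1\}$, Definition 1 reads $|\mathrm{Cov}(h,y)|\ge\tau\,\mathrm{Var}(y)$. This is the Kearns–Mansour condition in the form used by Blanc et al. (2022).

### 4.2 Algorithm

We grow the tree level by level, starting from the root at depth $0$. Each node of depth less than $D$ with $\delta_n>0$ receives a split that exactly or approximately maximizes $J_n$. We call a tree *grown to depth $D$* if it has no deeper node and every leaf $l$ of smaller depth has $\delta_l=0$.

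Conditioning on reaching a node changes the distribution of $x$ but leaves $\eta$ unchanged. Definition 2 therefore supplies a split of advantage $\tau$ at every node. Our upper bounds use only the splits that occur in the tree.

## 5. Theoretical Results

We first relate the objective to a potential function, then derive the error bounds, and then show that they are tight.

### 5.1 Properties of the objective function

**Lemma 1.** At every internal node,

$$
J_n=\frac2M\sum_jp_j\|q^{(n_j)}-q^{(n)}\|_1\le\bar J_n .
$$

A split with $J_n\ge\gamma$ has advantage $M\gamma/4$. If labels are deterministic, then $\delta_n=1-\sum_i(q_i^{(n)})^2$, and some partition of the inputs has advantage $1-1/M$.

Thus Definition 1 is weaker than the earlier condition. For deterministic labels, it amounts to maximizing $J_n$ over all partitions within a constant factor, which is possible however pure the node is.

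Set $\beta=1/\ln(16K)<1/2$ and $\alpha=1-\beta$. With $t_+=\max(t,0)$, define

$$
\Phi_n=\sum_{i=1}^K\ \min_{c\in[0,1]}\Big[\big(\mathbb E_n(\eta_i-c)_+\big)^\alpha+\big(\mathbb E_n(c-\eta_i)_+\big)^\alpha\Big].\tag{2}
$$

This potential is used only in the analysis. It controls the error, and every weak split contracts it.

**Lemma 2.** $\ \delta_n\le\Phi_n\le K^\beta\min(1,\,2\delta_n^\alpha)$.

**Lemma 3.** If the split at $n$ has advantage $\tau$, then

$$
\sum_jp_j\Phi_{n_j}\le\left(1-\frac{\tau^2}{4e\ln(16K)}\right)\Phi_n .
$$

The contraction factor depends on neither the arity nor the balance of the split.

### 5.2 Error bound

**Theorem 1.** Let $(x,y)$ have any distribution. If $\mathcal T$ is grown to depth $D$ and every split has advantage $\tau$, then

$$
\delta(\mathcal T)\le\exp\left(1-\frac{\tau^2D}{4e\ln(16K)}\right),\qquad \epsilon(\mathcal T)-\epsilon^*\le2\delta(\mathcal T).
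$$

Hence, under the Relative Weak Hypothesis Assumption, for every $\kappa\in(0,1]$ we obtain $\delta(\mathcal T)\le\kappa$ and $\epsilon(\mathcal T)\le\epsilon^*+2\kappa$ with at most

$$
2\left(\frac e\kappa\right)^{\frac{4e\,\ln M\,\ln(16K)}{\tau^2}}\quad\text{internal nodes.}
$$

The guarantee tolerates an additive error in optimizing the objective.

**Corollary 1.** Let $\nu\ge0$. If $\mathcal T$ is grown to depth $D$ and every split satisfies $J_n\ge\tau\bar J_n-4\nu/M$, then

$$
\delta(\mathcal T)\le\frac{4\nu}\tau+\exp\left(1-\frac{\tau^2D}{16e\ln(16K)}\right).
$$

By Lemma 1, Theorem 1 applies to the setting of Jernite et al. with $\tau=M\gamma/4$. In that setting a better constant is available.

**Theorem 2.** Suppose labels are deterministic, $\mathcal T$ is grown to depth $D$, and every split has $J_n\ge\gamma>0$. Then

$$
\epsilon(\mathcal T)\le\exp\left(1-\frac{M^2\gamma^2D}{8\ln K}\right).
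$$

Hence, with no balance condition, error $\kappa\in(0,1]$ is reached with at most

$$
2\left(\frac e\kappa\right)^{\frac{8\ln M}{M^2\gamma^2}\ln K}\quad\text{internal nodes.}
$$

**Remark 2.** The hypotheses of (1) imply $\gamma\le\min(1/2,4/M)$. The ratio of its exponent to that of Theorem 2 is therefore

$$
\frac{2[M(1-2\gamma)+2\gamma](M-1)}{\log_2M}\ \ge\ \frac{2\max(1,M-8)(M-1)}{\log_2M}.
$$

This is at least $2$ for every $M$. It exceeds $1200$ at $M=65$, the arity of the language models of Jernite et al. Against their corollary for perfectly balanced splits, the ratio is $2(M-1)/\log_2M$.

The base cannot be exactly $1/\kappa$ for all $\kappa$. With uniform labels, even perfect splits need $(1-\kappa)K$ leaves, whereas (1) is $o(K)$ for fixed $\kappa$ close to one. The entropy bound in the proof of (1) has base $2(M-1)\ln K/\kappa$.

### 5.3 Lower bounds

One might hope to improve Theorem 1 by reweighting inputs, merging nodes, or voting over many trees. For large label sets, none of these improves the order of the exponent.

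**Theorem 3.** There is a universal constant $c_0>0$ with the following property. Let $M\ge2$, $0<\tau\le1/15$, $0<\kappa\le1/125$ and $K\ge(\tau^{-2}\ln M)^2$. There are a distribution of $(x,y)$ and a class $\mathcal H$ satisfying the Relative Weak Hypothesis Assumption with parameter $\tau$, such that every classifier of the form $F(h_1(x),\dots,h_N(x))$, with $h_1,\dots,h_N\in\mathcal H$ and error at most $\epsilon^*+\kappa$, has

$$
N\ge\frac12\left(\frac1\kappa\right)^{\frac{c_0\ln M\ln K}{\tau^2}}.\tag{3}
$$

Here the combining function $F$ is arbitrary.

The next result concerns the setting of Theorem 2. The splits are now given, and the learner may expand the nodes in any order.

**Theorem 4.** Let $M\ge2$, $0<M\gamma/4\le1/30$ and $2^{-\sqrt K}\le\kappa\le1/16$. There are a distribution with deterministic labels and an infinite $M$-ary tree whose leaves are pure and whose splits all have $p_j=1/M$ and $J_n\ge\gamma$, such that every finite pruning with error at most $\kappa$ has at least

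$$
\left(\frac1\kappa\right)^{\frac{\ln M}{125M^2\gamma^2}\ln K}\quad\text{internal nodes.}
$$

## 6. Extension to Density Estimation

Let $l$ be the leaf reached by $x$. The expected log-likelihood of the tree is $\mathcal O^{\rm ll}(\mathcal T)=\mathbb E\ln q_y^{(l)}$. The largest value attainable by any model is $\mathcal O^{\rm ll}_*=\mathbb E\ln\eta_y(x)$.

**Corollary 2.** The tree of Theorem 1 with $\delta(\mathcal T)\le\kappa$ satisfies

$$
\mathcal O^{\rm ll}_*-\mathcal O^{\rm ll}(\mathcal T)\le\kappa\ln(eK/\kappa).
$$

For a language model, weakly optimizing $J_n$ thus brings the perplexity within a factor $(eK/\kappa)^\kappa$ of that of the true conditional distribution. No lower bound on word probabilities is needed.

For density estimation, the lower bound does not depend on which splits are allowed.

**Theorem 5.** For the distribution of Theorem 3, let $\hat\eta$ be any estimator that takes at most $N$ distinct values and satisfies $\frac12\mathbb E\|\eta-\hat\eta\|_1\le\kappa$. Then $N$ satisfies (3).

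## 7. Conclusion

Weak optimization of $J_n$ recovers an arbitrary conditional label distribution with a tree of size polynomial in the inverse error. The exponent has order $\tau^{-2}\ln M\ln K$, and this order is necessary in the ranges of Theorems 3–5. We have not determined its leading constant. Like the theorem they improve, our results concern population quantities and assume that weak splits are found. They do not address the convergence of gradient training within a node.

# Supplementary Material

## 8. Theoretical proofs

Entropies $H$ are in nats. We use three standard inequalities.

- **Pinsker** (Cover and Thomas, 2006): $\mathrm{KL}(q'\|q)\ge\frac12\|q'-q\|_1^2$.
- **Fano** (Cover and Thomas, 2006): if $y,y'\in[K]$ differ with probability $\delta$, then $H(y'\mid y)\le H(\delta,1-\delta)+\delta\ln K\le\delta\ln(eK/\delta)$.
- **Khinchin** (Szarek, 1976): for a uniformly random sign vector $\xi$ and a real vector $z$, $\mathbb E|\langle\xi,z\rangle|\ge\|z\|_2/\sqrt2$.

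### Proof of Lemma 1

Bayes' rule gives $q_i^{(n)}p_{j|i}=p_jq_i^{(n_j)}$, which yields the identity. By Jensen's inequality,

$$
\|q^{(n_j)}-q^{(n)}\|_1\le\mathbb E_{n_j}\|\eta-q^{(n)}\|_1 .
$$

Averaging over $j$ gives $J_n\le\bar J_n$. Since $\bar J_n\le4/M$, the condition $J_n\ge\gamma$ implies advantage $M\gamma/4$.

Now let labels be deterministic and write $q=q^{(n)}$. An input with label $i$ has $\frac12\|\eta-q\|_1=1-q_i$, so $\delta_n=1-\sum_iq_i^2$. Assign each label $i$ to an independent, uniformly random child $j(i)$, and route inputs by their labels. Then

$$
J_n=\frac4M\sum_iq_i(1-p_{j(i)})=\frac4M\sum_{i\ne i'}q_iq_{i'}\mathbf 1[j(i)\ne j(i')].
$$

Its expectation is $(1-1/M)\bar J_n$, so some assignment achieves at least this value. ∎

### Proof of Lemma 2

Write $q=q^{(n)}$ and

$$
v_i=\mathbb E_n(\eta_i-q_i)_+=\mathbb E_n(q_i-\eta_i)_+,\qquad\text{so that}\quad\sum_iv_i=\delta_n .
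$$

If $c\le q_i$, then $\mathbb E_n(\eta_i-c)_+\ge v_i$. If $c\ge q_i$, then $\mathbb E_n(c-\eta_i)_+\ge v_i$. The $i$th term of (2) is therefore at least $v_i^\alpha\ge v_i$, which proves the lower bound.

Taking $c=0$ bounds that term by $q_i^\alpha$, and taking $c=q_i$ bounds it by $2v_i^\alpha$. Both upper bounds follow from the inequality $\sum_{i=1}^Ka_i^\alpha\le K^\beta(\sum_ia_i)^\alpha$ for nonnegative $a_i$. ∎

### Proof of Lemma 3

*Step 1: a scalar inequality.* We show that a nonnegative random variable $A$ with mean $a>0$ satisfies

$$
a^\alpha-\mathbb EA^\alpha\ge\frac\beta4\cdot\frac{(\mathbb E|A-a|)^2}{a^{1+\beta}}.\tag{4}
$$

Fix $t\ge0$. The function $s\mapsto1+s(t-1)-t^s$ is concave on $[1/2,1]$. It equals $\frac12(\sqrt t-1)^2$ at $s=1/2$ and vanishes at $s=1$. Since $\alpha=2\beta\cdot\frac12+(1-2\beta)\cdot1$,

$$
1+\alpha(t-1)-t^\alpha\ge\beta(\sqrt t-1)^2 .
$$

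Substituting $t=A/a$ and taking expectations gives $1-\mathbb Et^\alpha\ge\beta\,\mathbb E(\sqrt t-1)^2$. By Cauchy–Schwarz and $\mathbb Et=1$,

$$
(\mathbb E|t-1|)^2\le\mathbb E(\sqrt t-1)^2\;\mathbb E(\sqrt t+1)^2\le4\,\mathbb E(\sqrt t-1)^2 .
$$

Combining these bounds and multiplying by $a^\alpha$ proves (4).

*Step 2: the decrease at fixed centers.* If $\delta_n=0$, then $\eta$ is almost surely constant at $n$ and all the potentials vanish. So assume $\delta_n>0$.

Let $c_i$ attain the $i$th minimum in (2) at node $n$; it exists by continuity. List the $2K$ functions $(\eta_i-c_i)_+$ and $(c_i-\eta_i)_+$ as $f_1,\dots,f_{2K}$, and put

$$
z_k=\mathbb E_nf_k,\qquad z_{k,j}=\mathbb E_{n_j}f_k,\qquad d_k=\sum_jp_j|z_{k,j}-z_k| .
$$

Then $z_k=\sum_jp_jz_{k,j}$ and $\Phi_n=\sum_kz_k^\alpha$. The same centers are admissible at each child, so $\Phi_{n_j}\le\sum_kz_{k,j}^\alpha$.

If $z_k=0$, then all $z_{k,j}$ and $d_k$ vanish, and we omit that index. Applying (4) to each remaining index and then Cauchy–Schwarz gives

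$$
\Phi_n-\sum_jp_j\Phi_{n_j}\ \ge\ \frac\beta4\sum_k\frac{d_k^2}{z_k^{1+\beta}}\ \ge\ \frac\beta4\cdot\frac{(\sum_kd_k)^2}{\sum_kz_k^{1+\beta}}.\tag{5}
$$

*Step 3: the numerator.* We have $\eta_i=c_i+(\eta_i-c_i)_+-(c_i-\eta_i)_+$. The triangle inequality and Lemma 1 give

$$
\sum_kd_k\ge\sum_jp_j\|q^{(n_j)}-q^{(n)}\|_1=\frac M2J_n\ge2\tau\delta_n .
$$

*Step 4: the denominator.* Let $a,b$ be the two values $z_k$ belonging to label $i$, and let $v_i$ be as in the proof of Lemma 2. Minimality of $c_i$ gives $a^\alpha+b^\alpha\le2v_i^\alpha$. Since $1\le(1+\beta)/\alpha\le1+4\beta$,

$$
a^{1+\beta}+b^{1+\beta}\le(a^\alpha+b^\alpha)^{(1+\beta)/\alpha}\le2\cdot16^\beta\,v_i^{1+\beta}.
$$

Summing over $i$ gives $\sum_kz_k^{1+\beta}\le2\cdot16^\beta\delta_n^{1+\beta}$.

Substitute both estimates into (5), and use $\Phi_n\le2K^\beta\delta_n^\alpha$ from Lemma 2:

$$
\Phi_n-\sum_jp_j\Phi_{n_j}\ge\frac{\beta\tau^2\delta_n^\alpha}{2\cdot16^\beta}\ge\frac{\beta\tau^2}{4(16K)^\beta}\,\Phi_n=\frac{\tau^2}{4e\ln(16K)}\,\Phi_n .\qquad∎
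$$

### Proof of Theorem 1

Let $\rho=\tau^2/(4e\ln(16K))$, and let $S_d$ be the sum of $w_n\Phi_n$ over the nodes of depth $d$. Lemma 2 gives $S_0\le K^\beta\le e$, and Lemma 3 gives $S_{d+1}\le(1-\rho)S_d$. In any tree whose splits have advantage $\tau$, we therefore have

$$
\sum_{n\text{ of depth }D}w_n\delta_n\le S_D\le e^{1-\rho D}.\tag{6}
$$

In a tree grown to depth $D$, shallower leaves contribute nothing to $\delta(\mathcal T)$. This proves the first bound.

Suppose $x$ reaches a leaf $l$ that predicts $t$, and let $i$ maximize $\eta_i(x)$. If $i\ne t$, then $q_t^{(l)}\ge q_i^{(l)}$ gives

$$
\eta_i-\eta_t\le(\eta_i-q_i^{(l)})+(q_t^{(l)}-\eta_t)\le\|\eta-q^{(l)}\|_1 .
$$

If $i=t$, the left side is zero. Taking expectations gives $\epsilon(\mathcal T)-\epsilon^*\le2\delta(\mathcal T)$.

Finally, take $D=\lceil\rho^{-1}\ln(e/\kappa)\rceil$. The number of internal nodes is at most

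$$
1+M+\dots+M^{D-1}\le2M^{D-1}\le2(e/\kappa)^{(\ln M)/\rho}.\qquad∎
$$

### Proof of Corollary 1

Prune each path at its first node with $\delta_n\le2\nu/\tau$, if there is one. Every remaining split has advantage $\tau/2$. The leaves of $\mathcal T$ on unpruned paths have depth $D$, so by (6) they contribute at most $e^{1-\rho D/4}$ to $\delta(\mathcal T)$.

For a leaf $l$ of $\mathcal T$ at or below a pruning node $n$, the triangle and Jensen inequalities give

$$
\mathbb E_l\|\eta-q^{(l)}\|_1\le2\,\mathbb E_l\|\eta-q^{(n)}\|_1 .
$$

These leaves together contribute at most $2w_n\delta_n\le4w_n\nu/\tau$. The pruning nodes have total weight at most one, which proves the claim. ∎

### Proof of Theorem 2

At an internal node, Pinsker's inequality, Jensen's inequality and Lemma 1 give

$$
H(q^{(n)})-\sum_jp_jH(q^{(n_j)})=\sum_jp_j\,\mathrm{KL}(q^{(n_j)}\|q^{(n)})\ge\frac12\left(\frac{MJ_n}2\right)^2\ge\frac{M^2\gamma^2}8 .
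$$

Put $\Lambda=8\ln K/(M^2\gamma^2)$ and $\epsilon=\epsilon(\mathcal T)$, which we may assume is positive. For the tree cut at depth $d$, let $g_d=\sum_lw_lH(q^{(l)})/\ln K\in[0,1]$, where the sum is over its leaves.

For $d<D$, let $A_d$ be the total weight of the internal nodes of $\mathcal T$ at depth $d$. All other leaves of the cut tree are pure leaves of $\mathcal T$. Hence $g_d\le A_d$ and $\epsilon\le A_d$, and

$$
g_d-g_{d+1}\ge\frac{A_d}\Lambda\ge\frac{\max(g_d,\epsilon)}\Lambda .
$$

It follows that

$$
\frac D\Lambda\le\sum_{d=0}^{D-1}\int_{g_{d+1}}^{g_d}\frac{du}{\max(u,\epsilon)}\le\int_0^1\frac{du}{\max(u,\epsilon)}=1+\ln\frac1\epsilon .
$$

This is the error bound. For the size bound, take $D=\lceil\Lambda\ln(e/\kappa)\rceil$ and count nodes as in Theorem 1. ∎

### Proof of Theorem 3

An input will consist of a sequence of codewords and a sign. The codewords account for most of the variation of $\eta$, while the sign determines the best label. Each hypothesis reveals the sign for at most one sequence of codewords.

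*Step 1: construction.* Set

$$
m=\lfloor\log_2M\rfloor,\quad r=\left\lfloor\frac1{225\tau^2}\right\rfloor,\quad s=mr,\quad B=\left\lfloor\frac{K-2}s\right\rfloor,\quad L=\left\lfloor\log_5\frac1\kappa\right\rfloor-2,\quad\lambda=\frac{5^{-L}}{12}.
$$

The hypotheses give $m,r,L\ge1$ and $s\le\sqrt K/155$. In particular, $B\ge4\sqrt K$. Also $5^{-L}\ge25\kappa$, so $\lambda>2\kappa$.

A Hamming ball of radius $s/2$ in $[B]^s$ has at most $2^sB^{s/2}$ points. The greedy Gilbert–Varshamov construction therefore gives a set $C\subseteq[B]^s$ with pairwise distances greater than $s/2$ and $|C|\ge(B/4)^{s/2}\ge K^{s/4}$.

Let $Q=|C|^L$. We have $m\ge\frac12\log_2M$, $r\ge1/(450\tau^2)$ and $L\ge\frac14\log_5(1/\kappa)$. Thus, for a universal $c_0>0$,

$$
Q\ge K^{sL/4}\ge(1/\kappa)^{c_0\tau^{-2}\ln M\ln K}.\tag{7}
$$

Let $x=(u,\sigma)$ be uniform on $C^L\times\{-1,1\}$, where $u=(u_1,\dots,u_L)$. We use $sB$ labels indexed by $(t,b)\in[s]\times[B]$, with conditional probabilities

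$$
v_{t,b}(u)=\frac1s\sum_{k=1}^L5^{-k}\,\mathbf 1[u_{k,t}=b].
$$

Two further labels have probabilities $\mu+\sigma\lambda$ and $\mu-\sigma\lambda$, where $\mu=\frac12(1-\sum_{k=1}^L5^{-k})>3/8$. Any remaining labels have probability zero. Since $v_{t,b}<1/4<\mu-\lambda$, the best label is determined by $\sigma$, and any other prediction incurs excess error at least $2\lambda$.

The class $\mathcal H$ contains every map to $[M]$ that depends only on $u$. For each $a\in C^L$, it also contains the two-valued split $h_a=\mathbf 1[u=a,\ \sigma=1]$.

*Step 2: geometry.* Call the coordinates with a fixed $t$ a *block*. Suppose $u$ and $u'$ differ in position $t$, and let $k$ be the first index with $u_{k,t}\ne u'_{k,t}$. In block $t$, the vector $v(u)-v(u')$ has two entries of absolute value at least $\frac34\cdot5^{-k}/s$, and its $\ell_1$ norm is at most $\frac52\cdot5^{-k}/s$. So in every block its $\ell_2$ norm is at least $3\sqrt2/10$ times its $\ell_1$ norm.

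Divide the blocks into $m$ groups of $r$, and let $v_g$ be the restriction of $v$ to group $g$. Cauchy–Schwarz gives

$$
\|v_g(u)-v_g(u')\|_2\ge\frac{3\sqrt2}{10\sqrt r}\,\|v_g(u)-v_g(u')\|_1 .\tag{8}
$$

Distinct $u$ and $u'$ differ in more than $s/2$ positions $t$, and each such block contributes at least $\frac32\cdot5^{-L}/s$ to the $\ell_1$ distance. Hence

$$
\|v(u)-v(u')\|_1\ge\tfrac34\cdot5^{-L}=9\lambda\qquad(u\ne u').\tag{9}
$$

*Step 3: the assumption holds.* Take any distribution of $(u,\sigma)$, and let $u'$ be an independent copy of $u$. Define

$$
\Gamma(h)=\mathbb E\big\|\mathbb E[\eta\mid h]-\mathbb E\eta\big\|_1,\qquad V=\mathbb E\|\eta-\mathbb E\eta\|_1,\qquad U_g=\mathbb E\|v_g(u)-v_g(u')\|_1 ,
$$

and let $U=\sum_gU_g$. By Lemma 1, we need some $h\in\mathcal H$ with $\Gamma(h)\ge\tau V$.

Let $\pi=P(\sigma=1)$. The two further labels contribute $2\lambda\,\mathbb E|\sigma-\mathbb E\sigma|=8\lambda\pi(1-\pi)$ to $V$. By Jensen's inequality, the others contribute at most $U$. Thus

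$$
V\le U+8\lambda\pi(1-\pi).\tag{10}
$$

We construct two candidate splits. By (8), Khinchin's inequality and averaging, each group $g$ has a sign vector $\xi_g$ with

$$
\mathbb E|\langle\xi_g,v_g(u)-v_g(u')\rangle|\ge\frac{3U_g}{10\sqrt r}.
$$

Let $Z_g=\langle\xi_g,v_g(u)-\mathbb Ev_g\rangle$. The triangle inequality gives $\mathbb E|Z_g|\ge3U_g/(20\sqrt r)$.

The split $h^\circ=(\mathbf 1[Z_g\ge0])_{g\le m}$ depends only on $u$ and takes at most $2^m\le M$ values, so it belongs to $\mathcal H$. On each of its cells, $Z_g$ is either nonnegative throughout or negative throughout. Hence

$$
\Gamma(h^\circ)\ge\sum_g\mathbb E\big|\mathbb E[Z_g\mid h^\circ]\big|=\sum_g\mathbb E|Z_g|\ge\frac{3U}{20\sqrt r}.\tag{11}
$$

For the second candidate, let $a$ be a most likely value of $u$, and put $\omega=P(u\ne a)$. Then $P(u\ne u')\ge\omega$, so (9) gives $U\ge9\lambda\omega$. With $I=\mathbf 1[\sigma=1]$,

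$$
\mathrm{Cov}(I,h_a)=P(h_a=1)(1-\pi)\ge(\pi-\omega)(1-\pi)\ge\pi(1-\pi)-\omega .
$$

Since $h_a$ takes values in $\{0,1\}$, we have $\mathbb E|\mathbb E[I\mid h_a]-\pi|=2|\mathrm{Cov}(I,h_a)|$. Counting only the two further labels,

$$
\Gamma(h_a)\ge8\lambda\,\mathrm{Cov}(I,h_a)\ge8\lambda\pi(1-\pi)-U.\tag{12}
$$

Equations (10)–(12) give

$$
V\le2U+\Gamma(h_a)\le\tfrac{40}3\sqrt r\,\Gamma(h^\circ)+\Gamma(h_a)\le15\sqrt r\,\max\{\Gamma(h^\circ),\Gamma(h_a)\}.
$$

As $15\sqrt r\le1/\tau$, one of the two splits has advantage $\tau$.

*Step 4: many hypotheses are needed.* Return to the uniform distribution, and suppose a classifier uses $N\le Q/2$ members of $\mathcal H$. For at least half of the values $a\in C^L$, it does not use $h_a$. For each such $a$, it makes the same prediction at $(a,1)$ and $(a,-1)$, and so incurs excess error at least $2\lambda$ at one of them.

Its total excess error is at least $\lambda/2>\kappa$. Therefore $N>Q/2$ is necessary, and (7) gives (3). ∎

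### Proof of Theorem 4

*Step 1: construction.* Put $\tau=M\gamma/4$ and $\ell=\log_2(1/\kappa)$, so that $4\le\ell\le\sqrt K$. Set

$$
r=\lfloor1/(6\tau)\rfloor\ge5,\qquad L=\lfloor\ell\rfloor-2,\qquad b=\lfloor\tfrac12\log_2K\rfloor .
$$

Let $x=(x_1,x_2,\dots)$ have independent uniform coordinates in $[M]$. A node of depth $d$ routes by $x_{d+1}$, so every split is perfectly balanced.

Fix $\chi:[M]\to\{-1,0,1\}$ taking each of the values $1$ and $-1$ exactly $\lfloor M/2\rfloor$ times. Cut the sequence $\chi(x_1),\chi(x_2),\dots$ into consecutive *runs*. A run ends when its partial sum first reaches $\pm r$, and it outputs the sign of that sum. The runs are almost surely finite, independent and identically distributed. By symmetry, their signs are fair and independent of their lengths.

The label is read from these signs in rounds $k=1,\dots,L$. Round $k$ first reads a word $u$ of $b$ signs. If $k=L$, the label is $(L,u)$. Otherwise the round reads one more sign: if it is positive the label is $(k,u)$, and if it is negative the next round begins.

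This uses $L2^b\le K$ labels. A node is a leaf exactly when the procedure has returned a label, so all leaves are pure.

*Step 2: the objective.* Consider an internal node at which the current run has partial sum $z$. The run ends with a positive sign with probability $\pi=\frac12+\frac z{2r}$.

Let $q^+$ and $q^-$ be the label distributions given the earlier signs and each value of the current sign. Then $q^{(n)}=\pi q^++(1-\pi)q^-$, and moving to child $j$ changes $\pi$ by $\chi(j)/(2r)$.

If the current sign belongs to the word of round $k$, then $q^+$ and $q^-$ each put mass at least $1/2$ on labels of round $k$, and on disjoint sets of them. If it is the extra sign of the round, their supports are disjoint. In both cases $\|q^+-q^-\|_1\ge1$. Lemma 1 gives

$$
J_n\ge\frac2M\cdot\frac{2\lfloor M/2\rfloor}M\cdot\frac1{2r}\ge\frac2{3Mr}\ge\frac{4\tau}M=\gamma .
$$

*Step 3: the error at bounded depth.* Let $R=(L-1)(b+1)$ and $D=\lfloor Rr^2/4\rfloor$. The steps of a run have mean zero and variance at most one. By Kolmogorov's maximal inequality, a run ends within $r^2/2$ steps with probability at most $1/2$.

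Hence, with probability at least $1/2$, at least half of the first $R$ runs are longer than $r^2/2$, and their total length exceeds $D$. Independently of this event, round $L$ is reached with probability $2^{-(L-1)}$.

Given both events and $x_1,\dots,x_D$, the last word is still uniform. Any prediction based on $x_1,\dots,x_D$ therefore has error at least

$$
\tfrac12\cdot2^{-(L-1)}\cdot\tfrac12=2^{-L-1}\ge2\kappa .
$$

*Step 4: the size.* In a pruning with $N$ internal nodes, the internal nodes of depth $D$ have total weight at most $NM^{-D}$. Outside them, the prediction depends only on $x_1,\dots,x_D$. The error is thus at least $2\kappa-NM^{-D}$, and error at most $\kappa$ forces

$$
N\ge\kappa M^D\ge M^{D-\ell}.
$$

Since $L-1\ge\ell/5$ and $b+1\ge\frac12\log_2K$, we have $D\ge r^2\ell\log_2K/40-1$. Since $r\ge5$, $\log_2K\ge4$ and $\ell\ge4$, we also have $\ell+1\le r^2\ell\log_2K/80$. Therefore $D-\ell\ge r^2\ell\log_2K/80$. Finally, $r\ge5/(36\tau)$, so

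$$
\ln N\ge\frac{25}{80\cdot36^2(\ln2)^2}\cdot\frac{\ln M\,\ln K\,\ln(1/\kappa)}{\tau^2}\ge\frac{\ln M\,\ln K\,\ln(1/\kappa)}{2000\,\tau^2}.
$$

Substituting $2000\tau^2=125M^2\gamma^2$ completes the proof. ∎
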